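\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\kq}{\hat{k}_{qvs}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mb}{\mathbf}
\newcommand{\ms}{\boldsymbol}

\begin{document}
\title{A Short Proof of Over-Selection Control on the Lasso Path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relevant and noise variables are often interleaved on the Lasso path. The main theorem of Jeng, Peng and Lu (2018) states that their selection rule, QVS, stops no later than the last relevant variable with probability tending to one. In this paper, we prove that theorem in a few lines by shifting an index. The proof makes no asymptotic approximation, gives a bound for every path length, and does not need the sparsity assumption. We also prove the two companion theorems on power and consistency, repairing one step in each. Under orthogonal design, the index shift shows further that the QVS cut-off is a lower confidence bound for the number of relevant variables.
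\end{abstract}

\section{Introduction}

The setting of this paper is the linear model
\[
\mb{y}=\mb{X}\ms{\beta}^*+\ms{\epsilon},\qquad \ms{\epsilon}\sim N(0,\sigma^2\mb{I}),
\]
in which $s$ coefficients are non-zero. The corresponding variables are called relevant, and the others are called noise. As the penalty decreases, the Lasso \citep{Tib96} admits $m$ variables at knots $\lambda_1\ge\cdots\ge\lambda_m$, and the path ends at some $\lambda_{m+1}\in[0,\lambda_m]$. Let $A_k$ be the set of variables admitted before position $k$. Write $\hat{\ms{\beta}}(\lambda)$ for the Lasso estimate and $\tilde{\ms{\beta}}_{A_k}(\lambda)$ for the Lasso estimate that uses only $A_k$. For $k<l$, put
\[
T_{k,l}=\big\langle \mb{y},\ \mb{X}\hat{\ms{\beta}}(\lambda_l)-\mb{X}_{A_k}\tilde{\ms{\beta}}_{A_k}(\lambda_l)\big\rangle/\sigma^2 .
\]

\citet{Lock14} introduced the covariance test statistic $T_k=T_{k,k+1}$ and found its exponential null limits. \citet{Gsell16} accumulated these statistics from the end of the path to form the Q statistics
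\[
q_k=\exp\Big(-\sum_{j=k}^m T_j\Big),\qquad 1\le k\le m.
\]
For paths on which the relevant variables all come first, they linked the $q_k$ to uniform order statistics through the representation of \citet{Renyi53}.

Later, \citet{JPL18} allowed the two kinds of variables to mix. In their framework the path holds the $s$ relevant variables and $r=m-s$ noise variables, the latter at random positions $a_1<\cdots<a_r$. Set $a_{r+1}=m+1$ and $m_0=a_1-1$, and let $m_1$ be the position of the last relevant variable ($m_1=0$ if $s=0$). Thus $m_0\le s\le m_1$. Their main theorem says that the cut-off $\kq$ of their Q-statistic Variable Selection (QVS) rule satisfies $P(\kq\le m_1)\to1$ when $s=o(m)$.

Their proof rewrites the rule in terms of an empirical distribution function, splits that function into a mixture with random weight $m_1/m$, and introduces a second, independent uniform sample. A union bound then leaves two terms, one of which is treated by Chebyshev's inequality. That step asserts that $m-s$ uniform variables rarely put more points below $t$ than $m$ independent ones do. However, the difference of the two counts has mean $-st$ and variance $(2m-s)t(1-t)$. For fixed $t\in(0,1)$ and $s=o(\sqrt m)$, it is therefore positive with probability tending to $1/2$.

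In this paper, we give a proof that uses none of these steps. If the rule overshoots $m_1$ because of position $k$, then $q_k$ is the $(k-s)$th of $m-s$ uniform order statistics, and it is small enough to cross the boundary calibrated for $m$ of them. Adding $s$ more points cannot undo a crossing. The probability of overshooting is therefore at most the nominal level.

Two of the ideas involved are borrowed. The use of R\'enyi's representation is due to \citet{Gsell16} and also appears in \citet{JPL18}. Bounding a set of null values by an envelope built for a complete null sample is a standard device in multiple testing; see \citet{MB05} and, for a recent instance, \citet[Lemma 5.3]{SJC26}. The closest earlier argument is the proof of Theorem 1 of \citet{MR06}, who extend a proposal of \citet{GW04}. That proof concerns independent $p$-values with a fixed set of nulls. It also goes through a mixture decomposition, followed by a change of sample size that requires a monotonicity condition on the bounding sequence. None of the three is needed here. Our comparisons with \citet{JPL18} refer to the arXiv text; we have not seen the later journal article \citep{JPL21}.

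\section{Method and Theory}

We first recall the procedure. Let $U_m(t)$ be the empirical distribution function of independent standard uniform variables $U_1,\dots,U_m$. Given $\alpha_m<1$, choose a constant $c_m$ such that
\begin{equation}\label{eq:cal}
P(V_m>c_m)\le\alpha_m,\qquad V_m=\sup_{0<t<1}\frac{U_m(t)-t}{\sqrt{t(1-t)}}.
\end{equation}
The ratio is positive at $t=\max_iU_i$, so $c_m>0$. The QVS cut-off is
\begin{equation}\label{eq:qvs}
\kq=\max_{1\le k\le m/2}\{k-g(q_k)\},\qquad g(t)=mt+mc_m\sqrt{t(1-t)}\ \ge 0.
\end{equation}
The rule presupposes $q_k\le1$, which is automatic under orthogonal design. In this notation, $V_m>c_m$ means that $mU_m(t)>g(t)$ for some $t\in(0,1)$.

\citet{JPL18} attach to the $i$th noise variable the statistic $T^0_i=T_{a_i,a_{i+1}}$, which they write as $T^0_{a_i}$. Their standing assumption is that
\begin{equation}\label{eq:cond}
T^0_1,\dots,T^0_r \text{ are independent, and } T^0_i \text{ is exponential with mean } 1/i.
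\end{equation}
Under orthogonal design, with $\sigma=1$, they work with the closed forms
\begin{equation}\label{eq:orth}
T_k=\lambda_k(\lambda_k-\lambda_{k+1}),\qquad T^0_i=\lambda_{a_i}(\lambda_{a_i}-\lambda_{a_{i+1}}).
\end{equation}
The two versions of $T_i^0$ can differ when $a_{i+1}>a_i+1$, but both equal $T_{a_i}$ when $a_{i+1}=a_i+1$. Theorems \ref{thm:main} and \ref{thm:m1} use only this equality, so they hold for either version.

Our first result is the main theorem of \citet{JPL18} in finite-sample form.

\begin{theorem}\label{thm:main}
Assume (\ref{eq:cal}) and (\ref{eq:cond}). For every $m\ge2$ and every $s$,
\[
P(\kq>m_1)\le\alpha_m .
\]
In particular, $P(\kq\le m_1)\to1$ whenever $\alpha_m\to0$.
\end{theorem}

Section \ref{sec:p1} contains the whole proof, and nothing else in the Appendix is used in it. The condition $s=o(m)$ is not required, and the positions $a_i$ may depend on the statistics in any way.

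We turn to the two companion theorems, which say that QVS does not stop too early. For these, $c_m$ cannot be arbitrarily large. Like \citet{JPL18}, we take $\alpha_m=1/\sqrt{\log m}$ and let $c_m$ be the upper $\alpha_m$-quantile of $V_m$. We call this the standard calibration. Section \ref{sec:rate} shows that it satisfies
\begin{equation}\label{eq:rate}
mc_m^2=O(\sqrt{\log m}).
\end{equation}

\begin{theorem}\label{thm:m0}
Assume (\ref{eq:cond}), (\ref{eq:orth}), $s=o(m)$ and the standard calibration. If $m_0/\sqrt{\log m}\to\infty$ in probability, then for every $\epsilon>0$,
\[
P\big(\kq\ge(1-\epsilon)m_0\big)\to1 .
\]
\end{theorem}

The proof is in Section \ref{sec:p2}, and it needs only the weaker rate $mc_m^2=O(\log m)$. The original argument bounds $q_{a_1}$ from above by the smallest of $r$ uniform variables. In fact the inequality goes the other way, as Section \ref{sec:p4} shows. We prove that the desired bound holds up to a factor that is bounded in probability.

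\begin{theorem}\label{thm:m1}
Assume (\ref{eq:cond}), $s=o(m)$ and the standard calibration. If $m_1/\sqrt{\log m}\to\infty$ and $(m_1-s)/m_1\to0$ in probability, then $\kq/m_1\to1$ in probability.
\end{theorem}

The proof is in Section \ref{sec:p3}. The case $P(m_0=m_1=s)\to1$ is Corollary 1 of \citet{JPL18}. Here we use the full strength of (\ref{eq:rate}). The original argument uses the weaker rate and is left with an error of order $\sqrt{(m_1-s)\log m}$. This need not be $o(m_1)$, as one sees by taking $m_1\asymp(\log m)^{0.7}$ and $m_1-s\asymp(\log m)^{0.6}$.

Finally, under orthogonal design the random position $m_1$ in Theorem \ref{thm:main} can be replaced by its smallest possible value.

\begin{theorem}\label{thm:s}
Assume (\ref{eq:cal}), (\ref{eq:cond}) and (\ref{eq:orth}). For every $m\ge2$ and every $s$,
\[
P(\kq>s)\le\alpha_m .
\]
\end{theorem}

The proof is in Section \ref{sec:p4}. Thus $\kq$ is a lower confidence bound for the number of relevant variables, however late the last of them enters the path.

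\section{Conclusion and Discussion}

The control of over-selection by QVS follows from R\'enyi's representation and the definition of $c_m$. Sparsity and the size of $c_m$ matter only for the results on power and consistency. The shape of the boundary does not matter either: the proof of Theorem \ref{thm:main} applies to any continuous $g\ge0$ that $mU_m$ crosses with probability at most $\alpha_m$.

Condition (\ref{eq:cond}) idealizes a limit law obtained for orthogonal designs. Following \citet{Gsell16} and \citet{JPL18}, we have treated it as a hypothesis on the statistics and have not derived it from the regression model. Since the procedure is unchanged, we refer to \citet{JPL18} for simulations and a real application. Their simulated designs have $p>n$ and are not orthogonal, and the mean cut-offs in their Table 1 exceed $s$. One should therefore not expect Theorem \ref{thm:s} to extend to such designs.

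\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}.}\label{sec:p1}

The representation of \citet{Renyi53} states that, for independent standard exponential variables $\xi_1,\dots,\xi_r$, the vector $(\sum_{j=i}^r\xi_j/j)_{i=1}^r$ is distributed as $\xi_1,\dots,\xi_r$ sorted in decreasing order. Hence, by (\ref{eq:cond}), the variables
\[
W_i=\exp\Big(-\sum_{j=i}^rT^0_j\Big),\qquad 1\le i\le r,
\]
have the joint law of the order statistics $U_{(1)}<\cdots<U_{(r)}$ of $U_1,\dots,U_r$, the first $r$ variables in (\ref{eq:cal}). Each position $k>m_1$ holds the $(k-s)$th noise variable and is followed only by noise variables, so $T_k=T^0_{k-s}$. Therefore
\begin{equation}\label{eq:shift}
q_k=W_{k-s}\qquad\text{for } m_1<k\le m.
\end{equation}

Suppose that $k-g(q_k)>m_1$ for some $k$. Then $k>m_1$, because $g\ge0$. By (\ref{eq:shift}) and $m_1\ge s$, the index $i=k-s$ satisfies $i>g(W_i)$. Consequently
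\[
P(\kq>m_1)\ \le\ P\big(i>g(U_{(i)})\text{ for some } i\le r\big)\ \le\ P(V_m>c_m)\ \le\ \alpha_m,
\]
where the middle inequality holds because $mU_m(U_{(i)})\ge i$. \qed

\subsection{Proof of Theorem \ref{thm:m0}.}\label{sec:p2}

Let $d_i=\lambda_{a_i}-\lambda_{a_{i+1}}$. The knots decrease, so (\ref{eq:orth}) gives
\begin{equation}\label{eq:block}
T^0_i-d_i^2=\lambda_{a_{i+1}}d_i\ \le\ \sum_{j=a_i}^{a_{i+1}-1}T_j\ \le\ \lambda_{a_i}d_i=T^0_i .
\end{equation}
If $\lambda_{a_i}\ge1$, then $d_i\le T^0_i$. The remaining $d_i$ are lengths of non-overlapping subintervals of $[0,1]$, so their squares add up to at most $1$. Summing the lower bound in (\ref{eq:block}) over $i$ yields
\[
q_{a_1}\le W_1\exp\Big(1+\sum_{i=1}^r(T^0_i)^2\Big).
\]
Since $\E W_1=1/(r+1)$, $r/m\to1$ and $\E\sum_i(T_i^0)^2=\sum_i2/i^2<4$, Markov's inequality gives $mq_{a_1}=O_p(1)$. For large $m$ we have $a_1\le s+1\le m/2$, so $k=a_1$ is allowed in (\ref{eq:qvs}). As $mc_m^2=O(\log m)$,
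\[
m_0-\kq\ \le\ g(q_{a_1})\ \le\ mq_{a_1}+\sqrt{mc_m^2\cdot mq_{a_1}}\ =\ O_p(\sqrt{\log m}).
\]
The right side divided by $m_0$ tends to zero in probability. \qed

\subsection{Proof of Theorem \ref{thm:m1}.}\label{sec:p3}

The hypotheses give $m_1/s\to1$ in probability and $s/\sqrt{\log m}\to\infty$. Hence $mc_m^2=o(s)$ by (\ref{eq:rate}). Fix $\epsilon,\delta\in(0,1)$ and let $i=\lceil\delta s\rceil$. With probability tending to one, $m_1<s+i\le m/2$. On that event, take $k=s+i$ in (\ref{eq:qvs}). By (\ref{eq:shift}) and the bound $g(t)\le2mt+mc_m^2$,
\[
\kq\ge s-2mW_i-mc_m^2 .
\]
Since $\E W_i=i/(r+1)$, Markov's inequality gives
\[
\limsup_{m\to\infty}P\big(\kq<(1-2\epsilon)s\big)\le\limsup_{m\to\infty}P(2mW_i>\epsilon s)\le2\delta/\epsilon .
\]
As $\delta$ is arbitrary, the left side is zero. Theorem \ref{thm:main} supplies the matching upper bound on $\kq$. \qed

\subsection{Proof of Theorem \ref{thm:s}.}\label{sec:p4}

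Summing the upper bound in (\ref{eq:block}) over the indices $i,\dots,r$ gives $q_{a_i}\ge W_i$. Suppose that $k-g(q_k)>s$ for some $k$, and put $i=k-s\ge1$. Then $a_i\le s+i=k$, so $q_k\ge q_{a_i}\ge W_i$. Also $g(q_k)<i\le m=g(1)$, so $q_k<1$. Thus $g(t)<i$ for some $i\le r$ and some $t\in[W_i,1)$.

This last event has the same probability when $(W_i)$ is replaced by $(U_{(i)})$. It then implies $mU_m(t)\ge i>g(t)$, and hence $V_m>c_m$. \qed

\subsection{Size of the bounding sequence}\label{sec:rate}

We verify (\ref{eq:rate}) by the usual dyadic blocking argument. Let
\[
D(t)=m\{U_m(t)-t\},\qquad M=\sup_{0<t\le1/2}\frac{|D(t)|}{\sqrt{mt}} .
\]
The symmetry $U_i\mapsto1-U_i$ gives $P(\sqrt m\,V_m>\sqrt2\,x)\le2P(M>x)$. Fix $x\ge2$ and put $u_j=2^j/(mx^2)$ for $j\ge0$. Outside an event of probability at most $mu_0=x^{-2}$, no $U_i$ lies in $(0,u_0]$, and then $|D(t)|/\sqrt{mt}\le1/x$ on that interval. The rest of $(0,1/2]$ is covered by the intervals $[u_j,2u_j]$ with $u_j\le1/2$, of which there are at most $\log_2(mx^2)$.

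Given the sample points above $t$, the others are independent and uniform on $(0,t)$. Hence $D(t)/t$ is a martingale as $t$ decreases. Next, $D(u)$ is a sum of $m$ independent centered Bernoulli variables whose moments of order two or more are at most $u$ in absolute value. With $v=mu$, expanding the sixth power gives $\E D(u)^6\le v+25v^2+15v^3\le28(v+v^3)$. For $u\le1/2$, Doob's maximal inequality now yields
\begin{align*}
P\Big(\sup_{u\le t\le2u}\frac{|D(t)|}{\sqrt{mt}}>x\Big)
&\le P\Big(\sup_{u\le t\le2u}\frac{|D(t)|}{t}>x\sqrt{\frac{m}{2u}}\Big)\\
&\le\frac{8\,\E D(u)^6}{x^6v^3}\le\frac{224\,(1+v^{-2})}{x^6}.
\end{align*}
Since $\sum_j(mu_j)^{-2}\le4x^4/3$, summing over the intervals gives
\[
P(\sqrt m\,V_m>\sqrt2\,x)\le C\,(x^{-2}+x^{-6}\log m)
\]
for an absolute constant $C$. For $m\ge3$, take $x^2=A\sqrt{\log m}$, where $A\ge4$ is so large that $C(A^{-1}+A^{-3})<1$. The right side is then less than $1/\sqrt{\log m}=\alpha_m$. Hence $mc_m^2\le2A\sqrt{\log m}$. \qed

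\end{document}
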